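\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ln}{\mathcal{L}}
\newcommand{\Sn}{\mathcal{S}}
\newcommand{\En}{\mathcal{E}}
\renewcommand{\a}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\oo}{{\bf o}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\eop}{{\hfill $\blacksquare$}}

\title{\Large \bf
Logit ABRA: Approaching the optimal long-run guarantee $\frac12+\beta$\\ in $n$-player submodular games
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We study $n$ agents with marginal contribution utilities who maximize a non-decreasing submodular objective whose optimum is normalised to $1$. In the Approximate Best Response Algorithm (ABRA) of Singh and Brown, an updating agent picks an action within $\beta\in(0,\frac12)$ of its best payoff. For two players, they proved that the objective exceeds $\frac12+\beta$ \emph{if} the algorithm is absorbed in a single profile. We remove both restrictions by weighting the same actions with a logit rule. For any number of players and any sufficiently low temperature $\tau$, the long-run average objective is at least $\frac12+\beta-O(\tau n\log m)$ from every initial profile, where $m\ge2$ bounds the number of actions per agent. No algorithm confined to these actions can guarantee a larger constant. The weights do have to change: on some two-player games, the original ABRA averages arbitrarily close to $\frac12$ for every value of its rationality parameter. We also show that the worst possible recurrent value is exactly $\max\{0,\frac1n-\frac{(n+1)\beta}{2}\}$, and that for small $\beta$ the two-player trade-off between the worst and best profiles of a recurrent class fails from four players on.
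\end{abstract}

\section{INTRODUCTION}

Sensor coverage, task assignment and many other coordination problems ask a team of agents to maximize a submodular objective. In the game theoretic approach to such problems, a designer gives each agent a utility function and a rule for revising its action (see \cite{marden}). If each agent is paid its marginal contribution, the objective is a potential for the game, and every Nash equilibrium (NE) attains at least half of the optimum \cite{vetta}. Equilibria near this bound are fragile, as the agents lose little by switching to their optimal actions \cite{seaton}.

Singh and Brown \cite{abra} exploit this fragility in the Approximate Best Response Algorithm (ABRA). An updating agent best responds with probability $p$, and otherwise picks another action that loses at most $\beta$. For two players and optimum $1$, they prove that every absorbing state has value above $\frac12+\beta$. If ABRA instead enters a larger recurrent class, they prove that the class contains such a profile, and they bound its worst profile. These results do not say how often the good profiles are played. Simulations in \cite{abra} suggest that a suitable $p$ lifts the expected objective above $\frac12+\beta$, and the $n$-player case is left open there. The companion paper \cite{tnbr} places ABRA in a family of truncated noisy best-response algorithms, bounds the values of their recurrent states, and studies the expected objective of ABRA numerically.

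In this work, we prove a guarantee on the expected objective for any number of players. We keep the moves of ABRA, but choose among them with the weights of log-linear learning \cite{blume,marden_logit}. Our main result (Theorem~\ref{thm_main}) is that, at low temperature, every stationary distribution has expected objective at least $\frac12+\beta$ minus an explicit term proportional to the temperature. Thus a bound which \cite{abra} obtains for two players upon absorption holds, up to this term, for $n$ players whether or not absorption occurs. The constant is the best possible (Theorem~\ref{thm_NE}). In contrast, no choice of $p$ lets the original ABRA guarantee a constant above $\frac12$, even if $p$ is tuned to the game (Proposition~\ref{prop_abra}). We also find the exact worst recurrent value for each $n$ and $\beta$ (Theorem~\ref{thm_floor}), and we determine how far the two-player trade-off of \cite{abra} extends (Proposition~\ref{prop_tradeoff}).

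Ordinary log-linear learning concentrates on the optimum at low temperature (see \cite{blume,marden_logit}, and \cite{hill} for set cover games). However, it visits every profile, however poor, and its analysis uses the Gibbs form of its stationary distribution. Truncating the choices rules out large individual mistakes, but the chain may then be neither irreducible nor reversible. Overcoming this is the main step of our proof. Among the other ingredients, the analysis of walks in which every agent moves goes back to \cite{mirrokni}, and welfare bounds for stationary best response play to \cite{goemans,konda}. That small errors can accumulate into a large loss was shown for other potential games in \cite{balcan}.

\section{Model}

There are $n\ge2$ agents. Agent $i$ has a non-empty action set $\A_i$, whose members are subsets of a finite ground set. Let $\A:=\prod_i\A_i$, $N:=|\A|$ and $m:=\max_i|\A_i|$. The system objective $W$ is a set function, and we write $W(Z\,|\,X):=W(X\cup Z)-W(X)$. It is submodular, non-decreasing and normalised: for all sets $X\subset Y$ and $Z$,
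\begin{equation}\label{eqn_sub}
W(Z\,|\,X)\ge W(Z\,|\,Y)\ge0,\qquad W(\varnothing)=0.
\end{equation}
The value of a collection of actions is the value of their union. We fix an optimal profile $\oo=(o_1,\dots,o_n)$ and, as in \cite{abra}, scale $W$ so that $W(\oo)=1$. The utilities are the marginal contributions
\begin{equation*}
U_i(\a):=W(\a)-W(a_{-i}),
\end{equation*}
so a unilateral move changes the mover's utility and $W$ by the same amount. In a \textit{coverage game}, the ground set consists of resources with non-negative weights, and $W$ is the total weight selected.

\section{Approximate Best Responses with Logit Choice}

Throughout, the noise parameter is a fixed $\beta\in(0,\frac12)$. For a profile $\a$ and an agent $i$, define
\begin{align*}
\Ln_i(\a)&:=\{(b,a_{-i}):b\in\A_i\},\\
V_i(\a)&:=\max\{W(\bb):\bb\in\Ln_i(\a)\},\\
\Sn_i(\a)&:=\{\bb\in\Ln_i(\a):W(\bb)\ge V_i(\a)-\beta\}.
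\end{align*}
These objects depend only on $a_{-i}$. A move by agent $i$ from $\a$ to a profile in $\Sn_i(\a)$ is \textit{admissible}. In a \textit{truncated rule} (cf.\ \cite{tnbr}), a uniformly chosen agent makes an admissible move at each time, and each admissible move has a fixed positive probability. We consider two such rules.

\textit{ABRA} \cite{abra} has a rationality parameter $p\in(0,1)$. With probability $p$, the agent picks a uniformly random best response. Otherwise it picks uniformly among the remaining admissible actions, or among the best responses if none remain.

\textit{Logit ABRA} has a temperature $\tau>0$. The agent moves to $\bb\in\Sn_i(\a)$ with probability
\begin{equation}\label{eqn_logit}
\frac{e^{U_i(\bb)/\tau}}{\sum_{\x\in\Sn_i(\a)}e^{U_i(\x)/\tau}}
=\frac{e^{W(\bb)/\tau}}{\sum_{\x\in\Sn_i(\a)}e^{W(\x)/\tau}}.
\end{equation}
Like ABRA, it uses no memory, and an agent needs only its own utilities against the current actions of the others.

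All truncated rules generate Markov chains $\{\a(t)\}_t$ with the same recurrent classes. Following \cite{abra}, we call a recurrent class \textit{optimal} if it contains a maximizer of $W$, and \textit{sub-optimal} otherwise.

\section{Main results}

All proofs are in the Appendix.\footnote{We could not consult the full text of \cite{tnbr}, and we claim no priority over it for the lower bounds on recurrent values in Theorems~\ref{thm_NE} and~\ref{thm_floor} and Proposition~\ref{prop_tradeoff}(i).}

\subsection{Absorbing states and sub-optimal classes}

We begin with the best profile of a recurrent class, which limits what any choice of weights can achieve.

\begin{theorem}\label{thm_NE}
Consider any truncated rule.

(i) Let $\R$ be a sub-optimal class, and let $k$ be the least number of agents whose actions differ from $\oo$ in a profile of $\R$. Then $k\ge2$, and $\R$ contains an NE with $W>\frac12+\frac{k\beta}{2}$. In particular, every absorbing state is an NE with $W>\frac12+\beta$.

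(ii) If $2\le k\le n$ and $\frac12+\frac{k\beta}{2}<v<1$, then some $n$-player coverage game has an absorbing state of value $v$ that differs from $\oo$ in exactly $k$ actions.
\end{theorem}
\vspace{2mm}

Part (i) extends \cite[Theorem 1]{abra} to $n$ players. By part (ii) with $k=2$, no algorithm that makes only admissible moves, with or without memory, can guarantee a constant above $\frac12+\beta$ from every initial profile.

\subsection{Expected system objective}

Our main result is that logit ABRA approaches this limit. Define
\begin{equation*}
\Lambda:=\ln(4nm^2N^3)\le\ln(4n)+(3n+2)\ln m .
\end{equation*}

\begin{theorem}\label{thm_main}
Let $0<\tau\le\beta/\Lambda$, and let $\pi$ be any stationary distribution of logit ABRA. Then
\begin{equation}\label{eqn_mean}
E_\pi[W]\ \ge\ \frac12+\beta-\tau\Lambda,
\end{equation}
and for every $s\ge0$,
\begin{equation}\label{eqn_tail}
\pi\Big(W\le\frac12+\beta-s\Big)\ \le\ e^{\Lambda-s/\tau}.
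\end{equation}
Further, every limit point of stationary distributions as $\tau\to0$ is supported on NE with $W>\frac12+\beta$.
\end{theorem}
\vspace{2mm}

A finite Markov chain almost surely enters a recurrent class, and its time averages then converge to the stationary expectations on that class. Hence, from every initial profile,
\begin{equation*}
\lim_{T\to\infty}\frac1T\sum_{t<T}W(\a(t))\ \ge\ \frac12+\beta-\tau\Lambda\quad\mbox{almost surely.}
\end{equation*}
To lose at most $\eta\le\beta$, the designer can set $\tau=\eta/\Lambda$, which depends only on the numbers of agents and actions. The theorem concerns the long run and does not bound the mixing time.

The original weights give no such guarantee. Let $\mathcal{P}_{\beta,p}(W)$ be the performance metric of \cite{abra}, namely the minimum of $E_\pi[W]$ over the stationary distributions of ABRA.

\begin{proposition}\label{prop_abra}
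(i) For every $n$-player game and $p\in(0,1)$,
\begin{equation*}
\mathcal{P}_{\beta,p}(W)\ge\max\Big\{\frac{p}{1+p},\ \frac12-\frac{n(1-p)\beta}{2}\Big\}.
\end{equation*}

(ii) For every $\eta>0$, there is a two-player coverage game with $\mathcal{P}_{\beta,p}(W)<\frac12+\eta$ for all $p\in(0,1)$.
\end{proposition}
\vspace{2mm}

Thus, for every $n$ and $\beta$, the infimum over games of $\sup_p\mathcal{P}_{\beta,p}(W)$ is exactly $\frac12$, and the gain seen in the simulations of \cite{abra} is not a worst-case guarantee. By Theorems~\ref{thm_NE} and~\ref{thm_main}, the corresponding value for logit ABRA, with the supremum taken over $\tau$, is exactly $\frac12+\beta$.

\subsection{Optimal classes}

We next ask how poor a single recurrent profile can be.

\begin{theorem}\label{thm_floor}
Under any truncated rule, every profile $\a$ visited after all agents have updated, and in particular every recurrent profile, satisfies
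\begin{equation}\label{eqn_floor}
W(\a)\ \ge\ \max\Big\{0,\ \frac1n-\frac{(n+1)\beta}{2}\Big\}.
\end{equation}
For every $n\ge2$ and $\beta\in(0,\frac12)$, equality holds at a profile in an optimal class of some coverage game.
\end{theorem}
\vspace{2mm}

For $n=2$, this is the bound $\frac12-\frac{3\beta}2$ of \cite[Theorem 3]{abra}. The expression for general $n$ is also due to Singh and Brown: it is stated for optimal classes, without proof, in a suppressed passage of the arXiv source file of \cite{abra}. The matching games show that arbitrarily small noise can make a profile of value below $\frac1n$ recurrent. They also show that a positive guarantee exists precisely when $\beta<\frac{2}{n(n+1)}$. In contrast, the number of players enters Theorem~\ref{thm_main} only through $\Lambda$.

\subsection{Trade-off between the worst and best profiles}

For two players, \cite[Theorem 2]{abra} shows that a sub-optimal class with minimum $\frac12-\delta$, where $\delta\ge0$, has maximum above $\frac12+\delta+\beta$. Up to a multiple of $\beta$, this compensation extends to three players but not to four.

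\begin{proposition}\label{prop_tradeoff}
Consider any truncated rule.

(i) If $n=3$, every recurrent class $\R$ satisfies
\begin{equation*}
\min_{\R}W+\max_{\R}W\ge1-2\beta .
\end{equation*}

(ii) If $n\ge4$ and $\beta<\frac1{10}$, some game has a sub-optimal class $\R$ with
\begin{equation*}
\min_{\R}W\le\frac25+6\beta\quad\mbox{and}\quad\max_{\R}W\le\frac12+5\beta .
\end{equation*}
\end{proposition}
\vspace{2mm}

As $\beta\to0$, the classes in (ii) fall about $\frac1{10}$ below $\frac12$, while their best values tend to $\frac12$. With four or more players, poor profiles therefore need not be offset by unusually good ones. The designer must instead make them rare, as \eqref{eqn_tail} does.

\section{Conclusions}

Logit choice among approximate best responses gives a long-run guarantee that tends to $\frac12+\beta$ as the temperature decreases, for any number of players. This constant is optimal for algorithms restricted to admissible moves, whereas the best constant for the original ABRA is $\frac12$. We also determined the worst recurrent value and the limits of the two-player trade-off. It remains open how quickly logit ABRA reaches its long-run performance, and what the exact worst value of a sub-optimal class is when $n\ge3$.

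\section*{APPENDIX}

Let $K(\a):=\{i:a_i\ne o_i\}$ and $\Delta_i(\a):=W(\a)-W(o_i,a_{-i})$, so that $\Delta_i(\a)=0$ for $i\notin K(\a)$. Write $a_{<i}:=a_1\cup\dots\cup a_{i-1}$. Any example below extends to more players by adding agents whose only action is $\varnothing$.

The first lemma is the argument of \cite{vetta}, with the deviation losses retained as in \cite{seaton}.

\begin{lemma}\label{lem_smooth}
Every profile $\a$ satisfies
\begin{gather}
\sum_iU_i(\a)\le W(\a),\label{eqn_s1}\\
\sum_{i\in K(\a)}U_i(o_i,a_{-i})\ge1-W(\a),\label{eqn_s2}\\
\sum_{i\in K(\a)}\Delta_i(\a)\le2W(\a)-1.\label{eqn_s3}
\end{gather}
\end{lemma}
\noindent\textbf{Proof:} By \eqref{eqn_sub}, $U_i(\a)\le W(a_i\,|\,a_{<i})$, and summing gives \eqref{eqn_s1}. Now add the actions $o_i$, $i\in K(\a)$, to $\a$ one at a time. The final value is at least $1$, and adding $o_i$ gains at most $U_i(o_i,a_{-i})$. This gives \eqref{eqn_s2}. Since utilities are non-negative and $\Delta_i(\a)=U_i(\a)-U_i(o_i,a_{-i})$, \eqref{eqn_s3} follows by subtraction. \eop

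The second lemma shows that a good profile can always be reached without any descent ending below $\frac12$.

\begin{lemma}\label{lem_path}
From every $\a$ there is a path of admissible moves through distinct profiles $\a=\x_0,\dots,\x_r$ such that

(a) $W(\x_r)>\frac12+\beta$;

(b) $W(\x_j)\ge\min\{W(\a),\frac12\}$ for all $j$;

(c) in each move, the mover's old action or its new action is a best response.
\end{lemma}
\noindent\textbf{Proof:} As long as the current profile $\x$ has $W(\x)\le\frac12+\beta$, extend the path as follows. If some agent in $K(\x)$ is not best responding, let it best respond. This strictly increases $W$ and does not enlarge $K$.

Otherwise, $\Delta_i(\x)\ge0$ for all $i$. Also $|K(\x)|\ge2$, since $|K(\x)|\le1$ would force $W(\x)=1$. By \eqref{eqn_s3}, some $i\in K(\x)$ has
\begin{equation*}
\Delta_i(\x)\le W(\x)-\tfrac12\le\beta .
\end{equation*}
As $V_i(\x)=W(\x)$, the move of agent $i$ to $o_i$ is admissible. We make this move, which leaves a value of at least $\frac12$ and shrinks $K$.

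Both kinds of move satisfy (c) and preserve (b). Each strictly increases $(-|K|,W)$ in lexicographic order, so no profile repeats and the construction stops. \eop

\vspace{2mm}
\noindent\textbf{Proof of Theorem \ref{thm_NE}:} (i) Among the profiles of $\R$ with $|K|=k$, let $\a$ maximize $W$. The class is closed under admissible moves. If $k\le1$, it would contain $\oo$, so $k\ge2$. Each $i\in K(\a)$ is best responding at $\a$, since otherwise a best response would contradict the choice of $k$ or of $\a$. By the minimality of $k$, its move to $o_i$ is not admissible, so $\Delta_i(\a)>\beta$. Now \eqref{eqn_s3} gives $W(\a)>\frac12+\frac{k\beta}2$. A maximizer of $W$ over $\R$ has at least this value, and is an NE because best responses stay in $\R$. Finally, an absorbing state is either optimal or a sub-optimal class by itself.

(ii) Take $k$ agents and disjoint sets $o_1,\dots,o_k$, each of weight $\frac1k$. Let $\A_i=\{o_i,a_i\}$, where $a_i\subset o_{i+1}$ has weight $\frac vk$ and indices are taken modulo $k$. Then $W(\a)=v$ and $\Delta_i(\a)=\frac{2v-1}{k}>\beta$ for each $i$, so $\a$ is absorbing. \eop

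\vspace{2mm}
\noindent\textbf{Proof of Theorem \ref{thm_main}:} We compare $\pi$ with the Gibbs weights by means of a reversible chain with killing. Define
\begin{align*}
\epsilon&:=\tau\ln(2nm^2N^2),&\theta&:=\tfrac12+\beta-\epsilon,\\
\gamma(\a)&:=e^{W(\a)/\tau},&\rho(\a)&:=e^{\min\{W(\a),1/2\}/\tau},\\
h(\a)&:=\pi(\a)/\gamma(\a),&h^*&:=\max_{\a}h(\a).
\end{align*}
Note that $\epsilon\le\tau\Lambda\le\beta$. For a set of profiles, $\gamma(\cdot)$ denotes the sum over the set. We will prove that $h^*\le2e^{-\theta/\tau}$.

\textit{Step 1: A reversible chain with killing.} Let
\begin{align*}
I(\a)&:=\{i:\a\in\Sn_i(\a)\mbox{ and }V_i(\a)<\theta\},\\
Q(\a,\bb)&:=\frac1n\sum_{i\in I(\a)}\mathbf{1}\{\bb\in\Sn_i(\a)\}\frac{\gamma(\bb)}{\gamma(\Sn_i(\a))}.
\end{align*}
Row $\a$ of $Q$ sums to $1-\kappa(\a)$, where $\kappa(\a):=1-|I(\a)|/n$. We view $Q$ as a chain that is killed at $\a$ with probability $\kappa(\a)$. If $i\in I(\a)$ and $\bb\in\Sn_i(\a)$, then $\Sn_i(\bb)=\Sn_i(\a)$ contains $\a$, and $i\in I(\bb)$. Hence $c(\a,\bb):=\gamma(\a)Q(\a,\bb)$ is symmetric. Consequently, for every $f:\A\to\mathbb{R}$,
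\begin{align*}
\En(f)&:=\sum_{\a}\gamma(\a)f(\a)\,(f-Qf)(\a)\\
&=\frac12\sum_{\a,\bb}c(\a,\bb)(f(\a)-f(\bb))^2\\
&\quad+\sum_{\a}\gamma(\a)\kappa(\a)f(\a)^2 .
\end{align*}

\textit{Step 2: The error caused by truncation.} By \eqref{eqn_logit}, stationarity of $\pi$ means that
\begin{equation}\label{eqn_stat}
h(\a)=\frac1n\sum_{i:\,\a\in\Sn_i(\a)}\frac{\pi(\Ln_i(\a))}{\gamma(\Sn_i(\a))}.
\end{equation}
We always have $\gamma(\Sn_i(\a))\ge e^{V_i(\a)/\tau}\ge\gamma(\a)$. An index $i\notin I(\a)$ that occurs in \eqref{eqn_stat} has $V_i(\a)\ge\theta$, so its summand is at most $e^{-\theta/\tau}$.

Now let $i\in I(\a)$. Every $\bb\in\Ln_i(\a)\setminus\Sn_i(\a)$ has $W(\bb)<V_i(\a)-\beta<\frac12-\epsilon$. Since $\epsilon\le\beta$,
\begin{align*}
\frac{\gamma(\bb)}{\gamma(\Sn_i(\a))}
&\le\min\big\{e^{-\beta/\tau},\,e^{(1/2-\epsilon-W(\a))/\tau}\big\}\\
&\le e^{-\epsilon/\tau}\frac{\rho(\a)}{\gamma(\a)}.
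\end{align*}
There are at most $m$ such profiles $\bb$, and $\pi(\bb)\le h^*\gamma(\bb)$ for each. The profiles inside $\Sn_i(\a)$, over all $i\in I(\a)$, contribute exactly $(Qh)(\a)$ to \eqref{eqn_stat}. Therefore, pointwise on $\A$,
\begin{equation}\label{eqn_subharm}
h-Qh\ \le\ e^{-\theta/\tau}\kappa+h^*me^{-\epsilon/\tau}\,\frac{\rho}{\gamma}.
\end{equation}

\textit{Step 3: A path estimate.} We claim that, for all $\a$ and $f$,
\begin{equation}\label{eqn_energy}
\rho(\a)f(\a)^2\le nmN\,\En(f).
\end{equation}
This is the standard bound of an effective resistance by a single path (see \cite{levin}), applied to the path $\x_0,\dots,\x_r$ of Lemma~\ref{lem_path}. Since $W(\x_r)>\theta$, we have $\kappa(\x_r)=1$. Let $k$ be the first index with $\kappa(\x_k)>0$. Property (b) gives $\gamma(\x_k)\kappa(\x_k)\ge\rho(\a)/n$. For $j<k$, the agent $i$ who moves at $\x_j$ belongs to $I(\x_j)$, because $\kappa(\x_j)=0$. Thus
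\begin{equation*}
c(\x_j,\x_{j+1})\ge\frac{\gamma(\x_j)\gamma(\x_{j+1})}{nm\,e^{V_i(\x_j)/\tau}}\ge\frac{\rho(\a)}{nm}.
\end{equation*}
Here one factor of the numerator equals $e^{V_i(\x_j)/\tau}$ by (c), and the other is at least $\rho(\a)$ by (b). The profiles are distinct, so $k+1\le N$, and the Cauchy--Schwarz inequality gives
\begin{align*}
f(\a)^2&\le N\Big(\sum_{j<k}(f(\x_j)-f(\x_{j+1}))^2+f(\x_k)^2\Big)\\
&\le\frac{nmN}{\rho(\a)}\,\En(f).
\end{align*}

\textit{Step 4: Bounding $h^*$.} The path in Step 3 shows that killing is possible from every profile. Hence $G:=\sum_{t\ge0}Q^t=(\mathrm{Id}-Q)^{-1}$ is finite and non-negative. The entry $G(\bb,\a)$ is the expected number of visits to $\a$ from $\bb$, so $G(\bb,\a)\le G(\a,\a)$ by the strong Markov property. For $f=G(\cdot,\a)$, the function $f-Qf$ is the indicator of $\a$, so $\En(f)=\gamma(\a)G(\a,\a)$. Then \eqref{eqn_energy} yields
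\begin{equation*}
G(\bb,\a)\le G(\a,\a)\le nmN\,\frac{\gamma(\a)}{\rho(\a)}.
\end{equation*}
Also $G\kappa=\mathbf{1}$, because $(\mathrm{Id}-Q)\mathbf{1}=\kappa$. Applying $G$ to \eqref{eqn_subharm}, we get
\begin{equation*}
h^*\le e^{-\theta/\tau}+h^*nm^2N^2e^{-\epsilon/\tau}=e^{-\theta/\tau}+\frac{h^*}{2}.
\end{equation*}
Thus $h^*\le2e^{-\theta/\tau}$, which is the same as
\begin{equation}\label{eqn_point}
N\pi(\a)\le\exp\Big(\Lambda-\frac{\frac12+\beta-W(\a)}{\tau}\Big)\quad\mbox{for all }\a.
\end{equation}

\textit{Step 5: The three assertions.} Summing \eqref{eqn_point} over the profiles with $W\le\frac12+\beta-s$ gives \eqref{eqn_tail}. Taking logarithms in \eqref{eqn_point} and averaging over the support of $\pi$ gives
\begin{equation*}
E_\pi[W]\ge\tfrac12+\beta-\tau\Lambda+\tau\sum_{\a}\pi(\a)\ln(N\pi(\a)).
\end{equation*}
The last sum is a relative entropy and hence non-negative, which proves \eqref{eqn_mean}.

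Finally, let $\pi_0$ be a limit point as $\tau\to0$. The game is finite, so some $\beta'\in(\beta,\frac12)$ defines the same sets $\Sn_i(\a)$, and hence the same chains. Applying \eqref{eqn_tail} with $\beta'$ and $s=\beta'-\beta$ shows that $\pi_0(W\le\frac12+\beta)=0$. By continuity, $\pi_0$ is stationary for best response dynamics with uniform tie-breaking. One step of these dynamics never lowers $W$, and raises it with positive probability at every profile that is not an NE. So $\pi_0$ is supported on NE. \eop

\vspace{2mm}
\noindent\textbf{Proof of Proposition \ref{prop_abra}:} (i) Let $U_i^*(\a):=V_i(\a)-W(a_{-i})$, and let $\bar U_i(\a)$ be the expected utility of agent $i$ just after it updates from $\a$. Then $\bar U_i\ge pU_i^*$ and $\bar U_i\ge U_i^*-(1-p)\beta$. Under a stationary $\pi$, the expected change of $W$ in one step is zero. With \eqref{eqn_s1}, this gives
\begin{equation*}
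\sum_iE_\pi[\bar U_i]=\sum_iE_\pi[U_i]\le E_\pi[W].
\end{equation*}
By \eqref{eqn_s2}, $\sum_iU_i^*\ge1-W$. Hence $E_\pi[W]$ is at least $p(1-E_\pi[W])$ and at least $1-E_\pi[W]-n(1-p)\beta$. Rearranging proves (i).

(ii) Choose $0<u\le\min\{\frac\beta2,\eta\}$ and integers $L\ge1/\beta$ and $q>\max\{1,2L/\eta\}$. Let $J$ be a set of labels with $q^k$ labels of \textit{level} $k$, for $k=0,\dots,L$, and write $\ell(j)$ for the level of $j$. The resources are $c_1,\dots,c_L,d_1,\dots,d_L$, each of weight $\frac{1-u}{2L}$, and $e_j$ for $j\in J$, each of weight $u/|J|$. Each agent has one action per label. For a label $j$ of level $k$, these actions are
\begin{align*}
\mbox{agent 1: }&\{c_t:t>k\}\cup\{e_{j'}:j'\ne j\},\\
\mbox{agent 2: }&\{c_t:t\le k\}\cup\{d_t:t>k\}\cup\{e_j\}.
\end{align*}
Counting the covered resources gives the symmetric objective
\begin{equation*}
W(j,j')=1-\frac{1-u}{2L}\max\{\ell(j),\ell(j')\}-\frac{u\,\mathbf{1}\{j\ne j'\}}{|J|},
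\end{equation*}
whose maximum is $1$. The unique best response to $j$ is $j$. The other admissible responses are the labels $j'\ne j$ with $\ell(j')\le\ell(j)+r$, for an integer $r$ independent of $j$. The choice of $u$ and $L$ ensures $r\ge1$.

Let $P(j,\cdot)$ be uniform on these other responses, and let $\nu$ be a stationary distribution of $P$. Neither depends on $p$. Under ABRA, the response to $j$ has law $R(j,\cdot)$, where $R:=p\,\mathrm{Id}+(1-p)P$. Since $\nu R=\nu$, both marginals of
\begin{equation*}
\pi(j,j'):=\tfrac12\nu(j')R(j',j)+\tfrac12\nu(j)R(j,j')
\end{equation*}
equal $\nu$. From $\pi$, an update by agent 1 therefore produces the law $\nu(j')R(j',j)$, and an update by agent 2 produces $\nu(j)R(j,j')$. So $\pi$ is stationary for ABRA.

Put $k=\min\{L,\ell(j)+r\}$. The support of $P(j,\cdot)$ has at least $q^k-1$ labels of level $k$, and at most $(q^k-1)/(q-1)$ others. So a step of $P$ reaches level $k$ with probability at least $1-1/q$. From any start, $L$ steps therefore end at level $L$ with probability at least $1-L/q$, and $\nu(\ell\ne L)\le L/q$. As $W\le\frac{1+u}2$ whenever agent 1 is at level $L$,
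\begin{equation*}
E_\pi[W]\le\frac{1+u}{2}+\frac Lq<\frac12+\eta
\end{equation*}
for every $p$. \eop

\vspace{2mm}
\noindent\textbf{Proof of Theorem \ref{thm_floor}:} Consider an admissible path that ends at $\a$ and on which every agent updates. If $\a$ is recurrent, such a path exists inside its class. Number the agents in the order of their last updates. Let $\x^j$ be the profile just after the last update of agent $j$, so that $x^j_i=a_i$ for $i\le j$, and put $\x^0:=\oo$. Let $w_j:=W(a_j\,|\,a_{<j})\ge0$, so that $\sum_jw_j=W(\a)$. By admissibility and \eqref{eqn_sub}, every $b\in\A_j$ satisfies
\begin{equation}\label{eqn_last}
W(b\,|\,x^j_{-j})\le U_j(\x^j)+\beta\le w_j+\beta .
\end{equation}

Start with the set $a_{<n}$ and, for $j=n,n-1,\dots,1$, add the $j$ actions $x^0_j,\dots,x^{j-1}_j$. When the turn of $j$ comes, the current set contains $a_i$ for $i<j$ and $x^j_i$ for $i>j$. It thus contains $x^j_{-j}$, so each of these additions gains at most $w_j+\beta$ by \eqref{eqn_last}. The final set contains $\oo$, and hence
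\begin{equation*}
1\le\sum_{j<n}w_j+\sum_{j\le n}j(w_j+\beta)\le nW(\a)+\frac{n(n+1)\beta}{2}.
\end{equation*}
This proves \eqref{eqn_floor}.

For equality, let $\beta_0:=\min\{\beta,\frac2{n(n+1)}\}$ and $w:=\frac1n-\frac{(n+1)\beta_0}2$, which is the right side of \eqref{eqn_floor}. Choose a positive integer $L\ge w/\beta_0$. Take disjoint cells $C_0,\dots,C_{n-1}$. The cell $C_j$ consists of resources $e_{j,j+1},\dots,e_{j,n}$, each of weight $\beta_0$, and a block $B_j$ of $L$ resources, each of weight $w/L$. The total weight is $nw+\frac{n(n+1)}2\beta_0=1$.

An agent $i<n$ may select any set whose part outside $C_i$ weighs at most $\beta_0$. Agent $n$ may select any set of weight at most $w+\beta_0$. These budgets make the following moves admissible:
\begin{itemize}
\item any move of an agent $i<n$ after which $C_i$ is covered;
\item any move of agent $n$ after which its utility is at least $w$.
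\end{itemize}
We use only moves of these two kinds.

For $0\le j<n$, let $\y^j$ be the profile in which agents $1,\dots,j$ select $\varnothing$, each agent $i$ with $j<i<n$ selects $C_i\cup\{e_{j,i}\}$, and agent $n$ selects $B_j\cup\{e_{j,n}\}$. The profile $\y^0$ covers everything. It is reached from any profile by letting agents $1,\dots,n$ move to it in turn. Thus $\y^0$, and every profile reachable from it, lies in an optimal class.

For $1\le k<n$, we pass from $\y^{k-1}$ to $\y^k$ as follows. First, each agent $i$ with $k<i<n$ replaces $e_{k-1,i}$ by $e_{k,i}$. Next, agent $k$ moves to $B_k\cup\{e_{k,n}\}$, which leaves $C_k$ covered. Then agent $n$ exchanges one of its resources in $C_{k-1}$ for the corresponding resource of $B_k\cup\{e_{k,n}\}$. Only this new resource is shared, and it weighs at most $\beta_0$, so the utility of agent $n$ is at least $w$. Agent $k$ now drops the shared resource, which again leaves $C_k$ covered. Repeating the last two moves leads to $\y^k$.

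At $\y^{n-1}$, agent $n$ drops $e_{n-1,n}$. The resulting profile has value $w$. \eop

\vspace{2mm}
\noindent\textbf{Proof of Proposition \ref{prop_tradeoff}:} (i) Let $\a$ minimize $W$ over $\R$, and take $\x:=\x^2\in\R$ as in the previous proof. By \eqref{eqn_s3},
\begin{equation*}
1+W(\x)\le\sum_{i=1}^3W(o_i,x_{-i})\le\sum_{i=1}^3V_i(\x).
\end{equation*}
Here $V_1(\x)\le\max_\R W$ and $V_2(\x)\le W(\x)+\beta$. Since $x_{-3}=a_{-3}$, we also have $V_3(\x)=V_3(\a)\le W(\a)+\beta$. Substituting proves (i).

(ii) We start from a four-player coverage game with resources $0,\dots,9$, each of weight $\frac1{10}$, and action sets
\begin{align*}
&\mbox{agent 1: }\{1\},\ \{3,8\},\ \{5,6,7\};\\
&\mbox{agent 2: }\{2\},\ \{3,5\},\ \{8,9\};\\
&\mbox{agent 3: }\{0,7\},\ \{5,8\},\ \{1,2,3,4\};\\
&\mbox{agent 4: }\varnothing,\ \{7\},\ \{0\}.
\end{align*}
The third actions together cover everything. The table defines four profiles by the positions of their actions in these lists. In tenths, it gives the value of each profile, and the utilities of each agent's three actions against the other agents.
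\begin{center}
{\footnotesize\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{l|c|cccc}
profile & value & agent 1 & agent 2 & agent 3 & agent 4\\ \hline
$\y=(1,1,1,1)$ & 4 & 1,2,2 & 1,2,2 & 2,2,2 & 0,0,0\\
$\z=(1,1,2,2)$ & 5 & 1,1,1 & 1,1,1 & 1,2,2 & 0,1,1\\
$\z'=(2,1,1,1)$ & 5 & 1,2,2 & 1,1,1 & 2,1,2 & 0,0,0\\
$\z''=(1,2,1,1)$ & 5 & 1,1,1 & 1,2,2 & 2,1,2 & 0,0,0
\end{tabular}}
\end{center}
Thus $\z,\z',\z''$ are NE. At $\y$, agents 3 and 4 are best responding, while agents 1 and 2 have best responses leading to $\z'$ and $\z''$. So, from each profile of $Y:=\{\y,\z,\z',\z''\}$, every agent has a best response that stays in $Y$.

Take $L\ge10/\beta$ disjoint copies of this game. An action now specifies one action in each copy, and $F$ denotes the average value of the copies. Let $\D$ be the set of profiles in which at most one copy is outside $Y$. Regard each agent--action pair as one element of a new ground set, on which $F$ satisfies \eqref{eqn_sub}, and define
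\begin{equation*}
\psi(X):=\min\{|X|,4\}-\tfrac12\mathbf{1}\{X\mbox{ is a profile outside }\D\}.
\end{equation*}
Adding a new element to $X$ raises $\psi$ by $1$ if $|X|\le2$, by an amount in $[\frac12,1]$ if $|X|=3$, by an amount in $[0,\frac12]$ if $|X|=4$, and by $0$ otherwise. Hence $\psi$ satisfies \eqref{eqn_sub}. With $\alpha:=1.1\beta$, so does $W:=(1-7\alpha)F+2\alpha\psi$. On profiles,
\begin{equation*}
W=(1-7\alpha)F+7\alpha+\alpha\mathbf{1}_{\D}.
\end{equation*}
The maximum outside $\D$ is $1$. On $\D$ we have $F\le\frac12+\frac1{2L}$, so
\begin{equation*}
W\le\tfrac12+4.5\alpha+\tfrac1{2L}\le\tfrac12+5\beta<1 .
\end{equation*}

From a profile in $\D$, any agent can best respond in every copy while staying in $\D$. A move out of $\D$ therefore loses at least $\alpha>\beta$, so $\D$ is closed under admissible moves. A move within $\D$ is admissible if the mover then best responds in all copies but at most one, as it loses at most $1/L\le\beta$.

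From any profile in $\D$, the following moves are therefore admissible. First, agent 1 changes every copy at $\y$ to $\z'$, after which at most one copy is outside $\{\z,\z',\z''\}$. Starting with that copy, if there is one, the four agents bring one copy after another to $\z$. Finally, agents 3 and 4, who best respond at both $\z$ and $\y$, bring one copy after another to $\y$.

Hence the profile with all copies at $\y$ is reachable from every profile of the closed set $\D$. It is thus recurrent, and its class lies in $\D$ and is sub-optimal. Its value is $\frac25+5.2\alpha\le\frac25+6\beta$. \eop

\end{document}
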